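# Array-RQMC with Shared Inputs: The Optimal Discrepancy Exponent for Smooth Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Array-RQMC advances $n$ sorted copies of a Markov chain with a highly uniform point set, in order to keep their empirical distribution close to the exact one. We show that high uniformity limits the accuracy of this approximation, and we remove the limit. Let $\ell$ be the dimension of the state and $d$ the number of uniforms per step. For linear Gaussian chains sorted along a space-filling curve, every low-discrepancy point set, however randomized, leaves a square half-space discrepancy of at least $n^{-1-1/(\ell+d)-o(1)}$ at the second step, on average over the coefficients of the chain.

We then let all copies share a few random inputs, which each copy shifts by a function of its own state. For chains with smooth transition densities and $d=\ell$, under moment and bounded-variation conditions, this gives unbiased estimators with variance $O(n^{-1-1/\ell+\epsilon})$ for bounded and possibly discontinuous costs. The bound is uniform in time for rapidly mixing chains. It also holds for the total cost up to the exit time from a box, if that time has all its moments. No set of $n$ states has a better exponent for the half-space discrepancy. For linear Gaussian chains with an invertible state matrix, the same exponent is reached for every $d$ by changing only the point set.

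**Keywords:** Randomized quasi-Monte Carlo, Markov chain, variance reduction, discrepancy, stopping time.

## 1 Introduction

The array-RQMC method of L'Ecuyer, Lécot, and Tuffin (2008) simulates $n$ dependent copies of a Markov chain. Its purpose is to represent the distribution of the state, at every step, better than $n$ independent copies would. In this paper we ask how good this representation can be made, and which point sets achieve it. For the smooth chains that we consider, sorting can essentially match the best possible placement of $n$ points. The point sets that do so are far from uniform.

**Markov Chain Setting.** The chain takes its values in $\mathbb R^\ell\cup\{\infty\}$ and satisfies

$$X_0=x_0,\qquad X_j=\varphi_j(X_{j-1},\mathbf U_j),\quad j\ge1,$$

with independent $\mathbf U_j\sim\mathrm U(0,1)^d$. It starts in an open box $D=\prod_i(\alpha_i^-,\alpha_i^+)$, whose endpoints may be infinite, and stops at $\tau=\inf\{j:X_j\notin D\}$. Thus $\varphi_j(x,\cdot)=\infty$ for $x\notin D$. Given a horizon $T\le\infty$ and cost functions with $c_j(\infty)=0$, the total cost is $Y=\sum_{j=1}^{\min(\tau,T)}c_j(X_j)$. Only steps $j\le T$ are considered.

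Let $\nu_j$ be the law of $X_j$ and $\hat\nu_j$ the empirical distribution of the $n$ copies. Writing $\nu f=\int f\,d\nu$, the estimators are $\bar Y_{n,j}=\hat\nu_jc_j$ and $\bar Y_n=\sum_j\bar Y_{n,j}$. For a chain that does not stop, we measure the error on the distribution by the *half-space discrepancy*

$$\mathcal D_j^2=\int_{|\theta|=1}\int_{\mathbb R}\big[(\hat\nu_j-\nu_j)(H_{\theta,t})\big]^2\,dt\,d\theta,\qquad H_{\theta,t}=\{x:\theta\cdot x\le t\}.$$

For $\ell=1$, this is twice the square $L_2$ distance between the two distribution functions. Their Kolmogorov distance is denoted by $\Delta_j$.

**Array-RQMC.** At step $j$, the method orders the copies by a *sorting function* $h$ and gives the input $\mathbf u_{i,j}$ to the copy of rank $i$. Two conditions are imposed on $P'_{n,j}=\{((i+0.5)/n,\mathbf u_{i,j}),\,0\le i<n\}$: (a) each $\mathbf u_{i,j}$ is uniformly distributed, and (b) $P'_{n,j}$ is highly uniform in $[0,1)^{d+1}$. The first condition gives unbiasedness. The second is meant to reduce the variance.

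**Known Convergence Results.** For stochastically increasing chains with $\ell=d=1$, L'Ecuyer et al. (2008) prove $\Delta_j\le2jn^{-1/2}$. With stratified points, they also obtain a variance of $O(n^{-3/2})$ for costs of bounded variation, and they suggest the exponent $1+1/(d+1)$ for larger $d$. El Haddad et al. (2023) obtain $O(n^{-1-1/(2\ell)})$ by stratification, for a class of chains with $d=\ell$.

For scrambled nets and the Hilbert sort, Gerber and Chopin (2015) prove $o(1/n)$, which Ho and Owen (2026) report as the best general result. Du et al. (2026) extend the rate $n^{-3/2}$ to scrambled nets and prove $O(n^{-4/3})$ for scalar Metropolis–Hastings chains. Their multivariate bound is conditional. In experiments, the variance for particular costs is often near $n^{-2}$, but the mean square discrepancy decreases more slowly (L'Ecuyer et al., 2009, 2018).

**Contribution.** We keep condition (a) and abandon condition (b).

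1. Section 2 gives a version of the algorithm with only $O(n^\epsilon)$ distinct values $\mathbf u_{i,j}$ per step. Under the smoothness and variation conditions of Section 3.1, where $d=\ell$, its variance is $O(jn^{-1-1/\ell+\epsilon})$. The factor $j$ disappears under rapid mixing, and stopping times with all moments are allowed (Theorem 5). The chain need not be monotone or contractive. The gain in exponent over Monte Carlo is twice that of the stratified bounds above, and it is optimal for $\mathcal D_j^2$ (Corollary 6 and Proposition 7).

2. For linear Gaussian chains and space-filling-curve sorts, no point set that satisfies (b) improves on the exponent $1+1/(\ell+d)$, except for a meagre set of coefficients (Theorem 8). In particular, the exponent $3/2$ for the state distribution cannot be raised by a better net, lattice, or randomization.

3. For the same chains, with an invertible state matrix, changing only the point set gives the exponent $1+1/\ell$. When $\ell=1$, it gives $\Delta_j=O(j(\log n)^{d+1}/n)$ with probability one (Theorem 9).

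Several ingredients come from earlier work. Murray and Elliott (2012) and Neal (2012) drive chains with a dependent or common random stream, by adding to it, modulo 1, a quantity computed from the path. Lemma 4 is a form of Poincaré's method of arbitrary functions (Engel, 1992). Lemma 2 is close to the Hilbert-curve estimates of He and Owen (2016) and Gerber et al. (2019). Replacing the noise by a quadrature rule, as in Section 3.4, is in the spirit of Crisan and Lyons (2002). The lower bounds use the Fourier method of Beck and Chen (1987) and Montgomery (1994); see Bilyk et al. (2011) for discrepancy with restricted directions.

## 2 The Array-RQMC Algorithm with Shared Inputs

We first send the boundary of $D$ to infinity. Let $\kappa:D\to\mathbb R^\ell$ act on coordinate $i$ by

$$\kappa_i(t)=t+\ln(1-e^{\alpha_i^--t})-\ln(1-e^{t-\alpha_i^+}).$$

This is the identity when $D=\mathbb R^\ell$. The function

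$$1/\kappa_i'(t)=(1-e^{\alpha_i^--t})(1-e^{t-\alpha_i^+})/(1-e^{\alpha_i^--\alpha_i^+})$$

takes values in $(0,1]$ and has bounded derivatives. Hence $\kappa$ is a diffeomorphism with $|x-x'|\le|\kappa(x)-\kappa(x')|$. Its inverse has bounded derivatives of every positive order, and the Jacobian $J$ of the inverse satisfies $|\partial^\gamma J|\le C_\gamma J$ for every multi-index $\gamma$.

A measurable sorting function $h$ is *nested for* $\kappa$ if it is infinite exactly outside $D$ and if, for every dyadic cube $Q$ of side at most 1, the set $\kappa^{-1}(Q)$ is an interval for the order defined by $h$. One can enumerate the unit cubes and use the Hilbert order or the Z-order inside each of them. For $\ell=1$, the natural order is nested.

Let $n=2^m\ge2$ and fix $a\in(0,1/10]$. Put $\lambda=n^a$ and let $M$ be the smallest power of 2 with $M\ge n^{3a}$. With $d=\ell$, and with $\oplus$ denoting addition modulo 1, define

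$$\psi_j(x,\mathbf v)=\varphi_j(x,\mathbf v\oplus\lambda\kappa(x))\quad\text{for }x\in D,$$

and $\psi_j(x,\mathbf v)=\infty$ otherwise.

**Array-RQMC with shared inputs:**

> *Step 1.* Partition $[0,1)^\ell$ into $n$ congruent boxes with sides at most $2n^{-1/\ell}$. Draw one uniform point in each box, independently, and give these points to the copies in random order. Advance the copies with $\varphi_1$.
>
> *Step $j\ge2$.* Sort the copies by a nested $h$ and cut the list into blocks of $M$ consecutive copies. Draw independent uniform vectors $\mathbf V_{j,1},\dots,\mathbf V_{j,M}$. Give these same $M$ vectors to every block, in an independent uniformly random order for each block. Advance the copies with $\psi_j$.

As in the original method, a step requires one sort and $n$ calls to the simulator. No density is evaluated.

**Proposition 1** *Each copy has the law of the chain. In particular, $E[\hat\nu_j]=\nu_j$ and the estimators are unbiased.*

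**Proof.** Given the past, the vector received by any given copy is uniform. It remains uniform after a shift modulo 1 that is determined by the past. □

The shift makes the input of $\varphi_j$ sweep the unit cube many times as the state varies. A single shared vector therefore carries $\nu_{j-1}$ almost exactly to $\nu_j$. However, the shift also stretches distances by a factor $\lambda$, and this would compound over the steps. Averaging over $M$ independent vectors cancels the stretching in mean square. The sort ensures that each vector is applied to a representative part of the population.

## 3 Convergence

We write $I$ for the indicator function and $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. Positive constants $C$ and $c$ may change from line to line. They depend on $a$ and on the constants of the model, but not on $n$, the step, or the states. It suffices to prove the upper bounds for large $n$.

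### 3.1 Assumptions and Three Lemmas

**Assumption 1** *We have $d=\ell$. There is an open box $\mathcal B\supseteq D$ such that, for $x\in D$, the map $\varphi_j(x,\cdot)$ is a bijection from $(0,1)^\ell$ onto $\mathcal B$, with inverse $F_j(\cdot\mid x)$, and $X'=\varphi_j(x,\mathbf U)$ has a positive density $p_j(\cdot\mid x)$. Both $F_j(y\mid x)$ and $p_j(y\mid x)$ are infinitely differentiable. For each multi-index $\gamma\ne0$, every moment of*

$$\partial_x^\gamma F_j(X'\mid x),\quad \partial_x^\gamma\ln p_j(X'\mid x),\quad \partial_y^\gamma\ln p_j(X'\mid x),\quad X'-E[X'],\quad X_jI(X_j\in D)$$

*is bounded uniformly in $x$ and $j$.*

Call a function $f$ *$K$-regular* at step $j$ if $|f|\le K$ and

$$E\,|f(\varphi_j(x,\mathbf U))-f(\varphi_j(x',\mathbf U\oplus\mathbf s))|^2\le K^2(|x-x'|+|\mathbf s|)$$

for all $x,x'\in D$ and $\mathbf s\in\mathbb R^\ell$. This is a condition of bounded-variation type, and it allows jumps.

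**Assumption 2** *For some $K$ and all $j$, the cost $c_j$ and the indicators of the half-spaces $\{y:y_i\le t\}$ are $K$-regular at step $j$.*

Section 4 verifies both assumptions for elliptic Euler schemes and for smooth chains on the cube, with the indicator of any convex set as a cost.

We first record a tail bound. The ratio $\partial_y^\gamma p_j/p_j$ is a polynomial in the derivatives of $\ln p_j$, so

$$\int_{\mathcal B}|\partial_y^\gamma p_j(y\mid x)|\,dy\le C_\gamma.\tag{1}$$

The density of $X_j$ is a mixture of these densities and satisfies the same bound. In particular, the coordinates of $X'$ and $X_j$ have bounded densities. Each is therefore within $1/n$ of an endpoint $\alpha_i^\pm$ with probability at most $C/n$. At other points, $|\kappa_i(t)-t|\le\ln(2n)$. Together with the moment bounds, this gives

$$P[X\in D,\ |\kappa(X)-\bar x|_\infty>2n^a]\le C/n\tag{2}$$

for $(X,\bar x)=(X',E[X'])$ and for $(X,\bar x)=(X_j,0)$.

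Define $\rho(x,x')=\min(1,|\kappa(x)-\kappa(x')|)$ when both states are in $D$. Put $\rho=1$ when exactly one is in $D$, and $\rho=0$ when neither is. Diameters refer to $\rho$.

**Lemma 2** *Suppose that $X_j$ satisfies (2) and that $E[\hat\nu_j]=\nu_j$. Sort the states by a nested $h$ and cut them into $n'\le n$ consecutive blocks $G$. Then*

$$E\sum_G\operatorname{diam}G\le Cn^{2a}(n')^{1-1/\ell}.$$

**Proof.** Blocks outside $D$ have diameter zero, and at most one block lies partly in $D$. By (2), the expected number of blocks that contain a state with $|\kappa|_\infty>2n^a$ is at most $C$. We discard all these blocks.

At most $(6n^a2^k)^\ell$ dyadic cubes of side $2^{-k}$ meet $[-2n^a,2n^a]^\ell$. A remaining block whose image under $\kappa$ is not inside one such cube contains the last state, in the sorted list, of one of them. The number of these blocks is thus at most

$$\min\big(n',(6n^a2^k)^\ell\big)\le6n^a2^k(n')^{1-1/\ell}.$$

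If $k\in\{0,\dots,m\}$ is the first level at which a block is not inside one cube, its diameter is at most $2\sqrt\ell\,2^{-k}$. If there is no such level, its diameter is at most $\sqrt\ell/n$. Sum over $k$ and use $m+1\le Cn^a$. □

**Lemma 3** *Under Assumptions 1 and 2, for $x,x'\in D$,*

$$E\,\rho(\varphi_j(x,\mathbf U),\varphi_j(x',\mathbf U\oplus\mathbf s))\le Cn^a(|x-x'|+|\mathbf s|)+C/n.\tag{3}$$

*Consequently, for all states $x,x'$ and a uniform $\mathbf V$,*

$$E\,\rho(\psi_j(x,\mathbf V),\psi_j(x',\mathbf V))\le Cn^{2a}(\rho(x,x')+1/n).\tag{4}$$

**Proof.** Let $X'$ and $X''$ be the two states in (3), and let $\delta=|x-x'|+|\mathbf s|$. Any given hyperplane $\{y_i=t\}$ separates them with probability at most $K^2\delta$. So the probability that exactly one of them is in $D$ is at most $2\ell K^2\delta$.

Suppose that both are in $D$ and that the event in (2) does not occur for $X'$. Then

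$$\rho(X',X'')\le\sum_{i=1}^\ell\int_{|r-\bar x_i|\le2n^a+1}I\big(\kappa_i^{-1}(r)\text{ lies between }X_i'\text{ and }X_i''\big)\,dr.$$

The right side has expectation at most $Cn^a\delta$, which proves (3).

Inequality (4) is trivial unless $x,x'\in D$ and $\rho(x,x')<1$. In that case, apply (3) with $\mathbf s=\lambda(\kappa(x')-\kappa(x))$. □

The next lemma shows that the law of the new state hardly depends on the shared vector. The test function needs no regularity.

**Lemma 4** *Let Assumption 1 hold, let $j\ge2$, and let $f$ be measurable with $|f|\le1$. Put $\bar f(\mathbf v)=E[f(\psi_j(X_{j-1},\mathbf v))]$. For each integer $r\ge\ell$,*

$$\mathrm{Var}[\bar f(\mathbf V)]\le C_r\lambda^{-r}.$$

**Proof.** States outside $D$ add a constant to $\bar f$, which we drop. Let $q(w)$ be the density of $\kappa(X_{j-1})$ on the event $X_{j-1}\in D$. By (1) and the bounds on $\kappa^{-1}$ and $J$, the function $q$ is smooth on $\mathbb R^\ell$ and $\int|\partial^\gamma q|\le C_\gamma$.

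Write $F(y,w)=F_j(y\mid\kappa^{-1}(w))$ and $p(y,w)=p_j(y\mid\kappa^{-1}(w))$. The $w$-derivatives of $F$ and $\ln p$ inherit the moment bounds of Assumption 1.

Choose a smooth function $\zeta_0$ of an $\ell\times\ell$ matrix, with values in $[0,1]$, equal to 1 when the norm is at most $1/4$ and to 0 when it is at least $1/2$. Put $\zeta(y,w)=\zeta_0(\lambda^{-1}\partial_wF(y,w))$. Define $\bar f_1$ like $\bar f$, with $f(y)$ replaced by $f(y)\zeta(y,\kappa(X_{j-1}))$. Then $|\bar f-\bar f_1|\le1$, and Markov's inequality gives

$$E[(\bar f-\bar f_1)^2(\mathbf V)]\le\iint q\,p\,(1-\zeta)\,dy\,dw\le C_r\lambda^{-r}.$$

The transition from $\kappa^{-1}(w)$ leads to $y$ when $\mathbf v\equiv F(y,w)-\lambda w$ modulo 1. The Fourier coefficient of $\bar f_1$ at $\mathbf k\in\mathbb Z^\ell\setminus\{0\}$ is therefore

$$\int f(y)\int q\,p\,\zeta\ \mathrm e\big(\mathbf k\cdot(\lambda w-F(y,w))\big)\,dw\,dy.$$

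Let $\partial$ denote the $w$-derivative in the direction $\theta=\mathbf k/|\mathbf k|$. The derivative of the phase is $\lambda|\mathbf k|\Theta$, where $\Theta=1-\lambda^{-1}\theta\cdot\partial F\ge1/2$ on the support of $\zeta$. Define $\mathcal Lg=\partial(g/\Theta)$.

For each $i\le r$, the function $|\mathcal L^i(qp\zeta)|$ is bounded by $p\sum_{|\gamma|\le r}|\partial^\gamma q|$ times a fixed polynomial in the absolute values of the derivatives of $F$ and $\ln p$. Integrating first in $y$ and then in $w$ shows that its integral is at most $C_r$.

We can thus integrate by parts $r$ times in $w$, for almost every $y$, without boundary terms. This bounds the coefficient by $C_r(\lambda|\mathbf k|)^{-r}$. Parseval's identity gives $\mathrm{Var}[\bar f_1(\mathbf V)]\le C_r\lambda^{-2r}$, and the result follows. □

### 3.2 Variance Bounds

Let $P_t$ be the transition operator of step $t$, and $P_{t,s}$ the operator from time $t$ to time $s$. The mixing coefficients are

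$$\beta_k=\sup_tE\Big[\sup_H|P_{t,t+k}(X_t,H)-\nu_{t+k}(H)|\Big],$$

where $H$ runs over the Borel sets.

**Theorem 5** *Under Assumptions 1 and 2, the algorithm of Section 2 has the following properties.*

*(a) For all $j$, $\mathrm{Var}[\bar Y_{n,j}]\le Cj\,n^{-1-1/\ell+7a}$.*

*(b) If $\beta_k=O(k^{-r})$ for every $r$, then $\sup_j\mathrm{Var}[\bar Y_{n,j}]\le Cn^{-1-1/\ell+8a}$.*

*(c) If all moments of $\min(\tau,T)$ are finite, then $\mathrm{Var}[\bar Y_n]\le Cn^{-1-1/\ell+10a}$.*

**Proof.** Fix $j$ and rescale the cost so that $|c_j|\le1$. We carry the cost backward through the shared vectors, by defining $g_j=c_j$ and

$$g_{t-1}(x)=\frac1M\sum_{k=1}^Mg_t(\psi_t(x,\mathbf V_{t,k})),\qquad t=j,\dots,2.$$

Then $|g_t|\le1$. The function $g_t$ depends only on the vectors drawn after step $t$, so it is independent of the simulation up to step $t$.

*Regularity of $g_t$.* We claim that, for all states $x,x'$,

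$$E|g_t(x)-g_t(x')|^2\le C_0(\rho(x,x')+1/n),\qquad1\le t<j,\tag{5}$$

$$E|g_t(\psi_t(x,\mathbf V))-g_t(\psi_t(x',\mathbf V))|^2\le C_1n^{2a}(\rho(x,x')+1/n),\qquad2\le t\le j,\tag{6}$$

where $\mathbf V$ is uniform and independent of $g_t$.

Assumption 1 gives $\int|\partial_xp_t(y\mid x)|\,dy\le C$. Hence there is a constant $L$ such that $|P_tg(x)-P_tg(x')|\le L\rho(x,x')$ whenever $|g|\le1$. Set $C_0=L^2+1$.

Inequality (6) holds at $t=j$ by Assumption 2. At any $t<j$, it follows from (5) and (4). This fixes one constant $C_1$ for all $t$.

Now suppose that (6) holds at $t$. Given $g_t$, the difference $g_{t-1}(x)-g_{t-1}(x')$ is an average of $M$ independent terms with mean $P_tg_t(x)-P_tg_t(x')$. Therefore

$$E|g_{t-1}(x)-g_{t-1}(x')|^2\le\big(L^2+C_1n^{2a}/M\big)\big(\rho(x,x')+1/n\big).$$

This is (5) at $t-1$ as soon as $n^a\ge C_1$. The claim follows by backward induction.

*Decomposition of the error.* Put $\mathcal E_t=(\hat\nu_t-\nu_t)g_t$, so that $\mathrm{Var}[\bar Y_{n,j}]=E[\mathcal E_j^2]$. For $t\ge2$, we have $\mathcal E_t=\mathcal E_{t-1}+S_t+Q_t$, where

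$$S_t=\hat\nu_tg_t-\hat\nu_{t-1}g_{t-1},\qquad Q_t=\nu_{t-1}g_{t-1}-\nu_tg_t.$$

The term $S_t$ has mean zero given all the shared vectors and the states at step $t-1$, and these determine $\mathcal E_{t-1}$ and $Q_t$. By Proposition 1, $\mathcal E_{t-1}$ has mean zero given the shared vectors from step $t$ onward, and these determine $Q_t$. Hence

$$E[\mathcal E_t^2]=E[\mathcal E_{t-1}^2]+E[S_t^2]+E[Q_t^2].\tag{7}$$

Applying Lemma 4 conditionally on $g_t$, with $r\ge2/a$, gives $E[Q_t^2]\le Cn^{-2}$.

To bound $S_t$, consider a block $G$ with states $x_1,\dots,x_M$, and put $z_{ik}=g_t(\psi_t(x_i,\mathbf V_{t,k}))$. For a uniform permutation $\sigma$, the formula of Hoeffding (1951) gives

$$\mathrm{Var}_\sigma\sum_iz_{i\sigma(i)}=\frac1{M-1}\sum_{i,k}(z_{ik}-z_{i\cdot}-z_{\cdot k}+z_{\cdot\cdot})^2\le\frac1{M-1}\sum_{i,k}(z_{ik}-z_{1k})^2,$$

where dots denote averages. The inequality holds because double centering is an orthogonal projection that annihilates matrices with identical rows.

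By (6), the expectation of the right side, given the states, is at most $C_1Mn^{2a}(\operatorname{diam}G+1/n)$. The blocks are permuted independently, so Lemma 2 with $n'=n/M$ yields

$$E[S_t^2]\le Cn^{-2}Mn^{4a}(n/M)^{1-1/\ell}\le Cn^{-1-1/\ell+7a}.\tag{8}$$

For step 1, put $f=g_1(\varphi_1(x_0,\cdot))$. Summing over the strata $R$, we get

$$E[\mathcal E_1^2]=\frac12\sum_R\int_R\int_RE|f(\mathbf u)-f(\mathbf u')|^2\,d\mathbf u\,d\mathbf u'\le\frac{2^\ell}n\sup_{|\mathbf s|_\infty\le2n^{-1/\ell}}E|f(\mathbf U)-f(\mathbf U\oplus\mathbf s)|^2.\tag{9}$$

This is at most $Cn^{-1-1/\ell+a}$, by Assumption 2 if $j=1$ and by (3) and (5) otherwise. Summing (7) proves (a).

*Uniformity in time.* Let $v_t=E[\nu_t((g_t-\nu_tg_t)^2)]$. Jensen's inequality and Proposition 1 give $E[\mathcal E_t^2]\le v_t$. With $R_s=g_{s-1}-P_sg_s$, we have, for $t+k\le j$,

$$g_t-\nu_{t+k}g_{t+k}=\big(P_{t,t+k}g_{t+k}-\nu_{t+k}g_{t+k}\big)+\sum_{s=t+1}^{t+k}P_{t,s-1}R_s.$$

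At each state, the $k+1$ terms on the right are orthogonal, because $R_s$ has mean zero given the vectors drawn after step $s$. The first term has mean square at most $4\beta_k$ under $\nu_t$. For the others,

$$E[\nu_t((P_{t,s-1}R_s)^2)]\le E[\nu_{s-1}(R_s^2)]\le v_s/M.$$

Centering at $\nu_tg_t$ can only decrease the mean square. Thus $\bar v_t=\max_{s\le t}v_s$ satisfies

$$\bar v_t\le4\beta_k+(k/M)\,\bar v_{t+k}.$$

Take $k=\lceil n^a\rceil$ and $r=\lceil2/a\rceil$. For large $n$, we have $k/M\le n^{-a}\le1/2$. If $j>rk$, then $r$ iterations give $\bar v_{j-rk}\le8\beta_k+n^{-2}\le Cn^{-2}$, and we sum (7) over the last $rk$ steps only. If $j\le rk$, we use (a). This proves (b).

*Total cost.* By Jensen's inequality, $\mathrm{Var}[\bar Y_{n,j}]\le E[c_j(X_j)^2]\le K^2P[\min(\tau,T)\ge j]$. So the standard deviations for $j>n^a$ add up to $O(1/n)$. Bounding the others by (a) and using Minkowski's inequality proves (c). □

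**Corollary 6** *Let Assumption 1 hold with $D=\mathcal B$, and let the indicators of all half-spaces be $K$-regular at all steps. Then $E[\mathcal D_j^2]\le Cjn^{-1-1/\ell+8a}$. Under the mixing condition of Theorem 5(b), $\sup_jE[\mathcal D_j^2]\le Cn^{-1-1/\ell+9a}$.*

**Proof.** Apply Theorem 5 to the indicator of $H_{\theta,t}$ for $|t|\le n^a$. For other $t$, use $\mathrm{Var}[\hat\nu_j(H_{\theta,t})]\le P[|X_j|\ge|t|]$. □

### 3.3 Lower Bounds for the State Distribution

Write $\tilde\sigma(\xi)=\int\mathrm e(\xi\cdot x)\,\sigma(dx)$. With $\sigma=\hat\nu_j-\nu_j$, Plancherel's identity in $t$ gives

$$2\pi^2\mathcal D_j^2=\int_{|\theta|=1}\int_0^\infty|\tilde\sigma(r\theta)|^2r^{-2}\,dr\,d\theta=\int_{\mathbb R^\ell}|\tilde\sigma(\xi)|^2|\xi|^{-\ell-1}\,d\xi.\tag{10}$$

The following bound is classical (Beck and Chen, 1987; Alexander, 1990). We include the short proof.

**Proposition 7** *If $\nu_j$ has a finite mean and a square-integrable density $p$, then any $n$ states satisfy $\mathcal D_j^2\ge c\,n^{-1-1/\ell}$, where $c$ depends only on $\ell$ and $\|p\|_2$.*

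**Proof.** The weight $w(\xi)=\exp(-\pi|\xi|^2/R^2)$ has a positive Fourier transform. Expand the square modulus of the transform of $\hat\nu_j$ and keep only the diagonal terms. Its integral against $w$ is then seen to be at least $R^\ell/n$. Hence $\int w|\tilde\sigma|^2\ge R^\ell/(2n)-\|p\|_2^2$. Take $R^\ell=4n\|p\|_2^2$ and use $|\xi|^{-\ell-1}\ge cR^{-\ell-1}w(\xi)$ in (10). □

By (1) and the Sobolev embedding, the densities in Corollary 6 are uniformly bounded. Since $a$ is arbitrary, the optimal exponent for these chains is $1+1/\ell$.

We now show that highly uniform point sets do not reach it. Let $\Phi$ be the standard normal distribution function, applied coordinatewise. For any $\ell$ and $d$, consider

$$X_1=\mathbf Z_1\in\mathbb R^\ell,\qquad X_j=AX_{j-1}+B\mathbf Z_j\quad(j\ge2),\qquad\mathbf Z_j=\Phi^{-1}(\mathbf U_j),\tag{11}$$

where $B$ is an $\ell\times d$ matrix. Put $\bar d=\ell+d$ and $\delta=n^{-1/\bar d}$. Call the point sets *$N$-uniform* if

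- every cube of side $n^{-1/\ell}$ contains at most $N$ of the points used at step 1, and
- every box of shape $\delta^\ell\times\delta\times\cdots\times\delta$ contains at most $N$ points of $P'_{n,2}$.

All these axis-parallel boxes have volume $1/n$, so this is a weak form of condition (b). It holds with $N=O(1)$ for nets with a fixed base and quality parameter, and for cubical stratification when $\ell=1$. It holds with $N=n^{o(1)}$ whenever the star discrepancies are $n^{-1+o(1)}$.

**Theorem 8** *Apply the original array-RQMC algorithm to (11), with $N$-uniform point sets. Let $h$ be nested for a map $\kappa$ that applies the identity, the logistic function, or $\Phi$ to each coordinate. Suppose that $h$ and the point sets do not depend on $(A,B)$. Then, for every ball $\mathcal O$ of pairs $(A,B)$ and every realization of the points,*

$$\int_{\mathcal O}\mathcal D_2^2\,dA\,dB\ \ge\ c_{\mathcal O}\,N^{-2\bar d}\,n^{-1-1/(\ell+d)}.$$

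*If $N=n^{o(1)}$, then for all $(A,B)$ outside a meagre set, $\limsup_nn^\gamma E[\mathcal D_2^2]=\infty$ for every $\gamma>1+1/(\ell+d)$.*

**Proof.** Let $y_i\in\mathbb R^{\bar d}$ consist of the state of rank $i$ after step 1 and the normal vector that it receives at step 2. We first show that a cube of side $\delta$ contains at most $CN^2$ of the $y_i$.

The maps $\kappa$, $\Phi$, and $\Phi\circ\kappa^{-1}$ are Lipschitz. So a cube of side $\delta$ in $\mathbb R^\ell$ is covered by a bounded number of cells $\kappa^{-1}(Q)$, with $Q$ dyadic of side in $(\delta/2,\delta]$, and each cell holds at most $CNn\delta^\ell$ states. These states have consecutive ranks. Those among them whose normal vector lies in a given cube of side $\delta$ correspond to points of $P'_{n,2}$ in at most $CN$ boxes of the stated shape. This proves the count.

Let $\sigma$ be the empirical distribution of the $y_i$ minus the standard normal law on $\mathbb R^{\bar d}$. Then $\tilde\sigma(\xi/\delta)=S(\xi)-\Gamma(\xi)$, where $S(\xi)=n^{-1}\sum_i\mathrm e(\xi\cdot y_i/\delta)$ and $\Gamma$ is a Gaussian function with $\int\Gamma^2\le\delta^{\bar d}=1/n$. For every $\xi_0$, the count gives

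$$\int e^{-\pi|\xi-\xi_0|^2}|S(\xi)|^2\,d\xi\le n^{-2}\sum_{i,i'}e^{-\pi|y_i-y_{i'}|^2/\delta^2}\le CN^2/n.$$

So the integral of $|S|^2$ over any unit cube is at most $CN^2/n$.

Choose any axis, write $\xi=(\xi_\parallel,\xi_\perp)$, and let $\mathcal C=\{|\xi_\perp|\le\gamma_0|\xi|\}$ be a double cone around it. For $R\ge1$, put

$$w(\xi)=\exp(-\pi\xi_\parallel^2/R^2-\pi|\xi_\perp|^2).$$

As in Proposition 7, $\int w|S|^2\ge R/n$. Outside $\mathcal C$, we have $w\le\exp(-\pi\gamma_0^2|\xi|^2)$. Summing over unit cubes shows that this region contributes at most $C_2N^2/n$, with $C_2$ independent of $R$ and of the axis. For $R=2C_2N^2+4$, we obtain

$$\int_{\mathcal C}w\,|S-\Gamma|^2\ge\frac{R-C_2N^2}{2n}-\frac1n=\frac R{4n}.$$

Since $w(\xi)\le C(R/|\xi|)^{\bar d+1}$, undoing the scaling gives

$$\int_{\mathcal C}|\tilde\sigma(\xi)|^2|\xi|^{-\bar d-1}\,d\xi\ge cN^{-2\bar d}\,\delta/n.\tag{12}$$

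By (10), $2\pi^2\mathcal D_2^2$ is the integral over $\theta$ of $\int_0^\infty|\tilde\sigma(r\mathbf v)|^2r^{-2}\,dr$, where $\mathbf v=(A^{\mathsf T}\theta,B^{\mathsf T}\theta)$. For fixed $\theta$, the map $(A,B)\mapsto\mathbf v$ is an orthogonal projection up to isometry. The image of Lebesgue measure on $\mathcal O$ therefore has a density bounded below on a ball of fixed radius with bounded center.

Integrating over that ball in polar coordinates gives at least a constant times the left side of (12), for a cone whose aperture depends only on $\mathcal O$. This proves the first statement.

By Fatou's lemma, $E[\mathcal D_2^2]$ is lower semicontinuous in $(A,B)$. So the set where $E[\mathcal D_2^2]\le kn^{-\gamma}$ for all $n\ge k$ is closed. By the first statement, it contains no ball when $\gamma>1+1/\bar d$. Take the union over integer $k$ and rational $\gamma$. □

### 3.4 Changing Only the Point Set

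The algorithm of Section 2 changes the point set and also shifts the inputs. For the chains (11), the first change is enough. We now keep $\varphi_j$ as it is, allow any $d$, and take $D=\mathbb R^\ell$.

Fix $\eta\in(0,1]$. At each step $j\ge2$, independently, construct the points as follows.

1. Draw a standard normal vector $\mathbf Z\in\mathbb R^d$ and let $\mathbf z_1,\mathbf z_2,\dots$ be the nodes of the grid $\mathbf Z+\eta\mathbb Z^d$.
2. Partition $[0,1)$ into intervals $J_k$ with lengths $w_k$ proportional to $\exp(-|\mathbf z_k|^2/2)$.
3. Take a $(0,m,2)$-net in base 2, randomized by the nested uniform scrambling of Owen (1995). Let $\xi_i$ be the second coordinate of the point whose first coordinate lies in $[i/n,(i+1)/n)$.
4. Put $\mathbf u_{i,j}=\Phi(\mathbf z_k)$ if $\xi_i\in J_k$.

The weights $w_k$ form the conditional law of $\mathbf Z$ given the grid, so each $\mathbf u_{i,j}$ is uniform. All copies share the low-order digits of their normal inputs. The information that the new state carries about these digits is measured by

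$$\chi(\eta)=\sup_{2\le j\le T}\ \sum_{\mathbf k\in\mathbb Z^d\setminus\{0\}}E\,\big|E[\mathrm e(\mathbf k\cdot\mathbf Z_j/\eta)\mid X_j]\big|,\qquad\mathbf Z_j=\Phi^{-1}(\mathbf U_j).$$

**Theorem 9** *Run the original algorithm with a stratified sample at step 1 and with these point sets afterwards.*

*(a) Let $\ell=1$ and $h(x)=x$. Suppose that $X_1$ is generated by inversion and that each $\varphi_j(x,\mathbf u)$ is monotone in $x$. Then, with probability one and with $C$ depending only on $d$,*

$$\Delta_j\le Cj\,\big(\eta^{-d}m^{1+d/2}/n+\chi(\eta)\big)\quad\text{for all }j.$$

*(b) Consider (11) with $A$ invertible. Take $\eta=1/m$ and $h$ nested for the identity. Then $E[\mathcal D_j^2]=O(n^{-1-1/\ell+\epsilon})$ for each $j$ and each $\epsilon>0$. The bound is uniform in $j$ if $A$ has spectral radius less than 1 and the stationary covariance is nonsingular.*

**Proof.** Let $\hat P_j$ be the kernel that applies $\varphi_j(\cdot,\Phi(\mathbf z_k))$ with probability $w_k$. We have

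$$\hat\nu_j-\nu_j=(\hat\nu_j-\hat\nu_{j-1}\hat P_j)+(\hat\nu_{j-1}-\nu_{j-1})\hat P_j+(\nu_{j-1}\hat P_j-\nu_j).\tag{13}$$

Fix a Borel set $H$ and consider the last term. The measure $\nu_{j-1}\hat P_j$ is the conditional law of $X_j$ given $\mathbf Z_j\bmod\eta$. By Poisson summation, this residue has a density $\vartheta\ge2^{-d}$ with respect to the uniform law.

As a function of the residue, $\vartheta\cdot(\nu_{j-1}\hat P_j-\nu_j)(H)$ has Fourier coefficients $E[(I(X_j\in H)-\nu_j(H))\,\mathrm e(-\mathbf k\cdot\mathbf Z_j/\eta)]$. Their absolute values add up to at most $\chi(\eta)$. So the last term is almost surely at most $2^d\chi(\eta)$ in absolute value.

For the first term, call a node *central* if $|\mathbf z_k|_\infty\le1+\sqrt{2\ln n}$. There are at most $K_n=C\eta^{-d}m^{d/2}$ central nodes. Comparison with the normal tail shows that the other nodes have total weight at most $2d/n$. Each $J_k$ contains at least $nw_k-2$ of the $\xi_i$, so these other nodes receive at most $2d+2K_n$ copies.

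Each central $J_k$ is a union of at most $2m$ dyadic intervals of length at least $1/n$ and of two pieces, each inside a dyadic interval of length $1/n$. Given a dyadic interval of length $2^{-l}$, cut the sorted list into blocks $G$ of $2^l$ copies. By the net property, exactly one state $x_G$ in each block has its $\xi_i$ in the interval.

Let $H_k=\{x:\varphi_j(x,\Phi(\mathbf z_k))\in H\}$. The first term of (13), evaluated at $H$, is then $O(K_n/n)$ plus at most $2mK_n$ expressions of the form

$$\frac1n\sum_G\Big(I(x_G\in H_k)-2^{-l}\sum_{x\in G}I(x\in H_k)\Big).\tag{14}$$

Only the blocks that are split by $H_k$ contribute.

*(a)* If $H$ is a half-line, then each $H_k$ is a half-line, the empty set, or $\mathbb R$. It splits at most one block, so (14) is at most $1/n$ in absolute value. The middle term of (13) is at most $\Delta_{j-1}$ in absolute value. Half-lines with rational endpoints determine $\Delta_j$, so almost surely

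$$\Delta_j\le\Delta_{j-1}+CmK_n/n+2^d\chi(\eta).$$

Since $\Delta_1\le1/n$, this proves (a).

*(b)* Let $\Sigma_j$ be the covariance of $X_j$. Given $X_j$, the vector $\mathbf Z_j$ is normal with inverse covariance $\mathrm{Id}+B^{\mathsf T}(A\Sigma_{j-1}A^{\mathsf T})^{-1}B$. Both $\Sigma_j$ and $\Sigma_j^{-1}$ are bounded over a finite horizon, and over all $j$ in the stable case. Hence $\chi(\eta)\le Ce^{-c/\eta^2}$, and $X_j$ satisfies (2) for every $a>0$.

Condition on the states, the grid, and the scrambling of the second coordinate. The scrambling of the first coordinate makes the $x_G$ independent and uniform in their blocks. So (14) has mean zero and variance at most $n^{-2}$ times the number of split blocks.

For $H=H_{\theta,t}$ with $|\theta|=1$, the values $|t|\le n^a$ for which $G$ is split have measure at most $Cn^a\operatorname{diam}G$. Here $K_n$ is bounded by a power of $m$. Lemma 2, applied at each level $l$, thus bounds the integral over $|t|\le n^a$ of the mean square of the first term of (13) by $Cn^{-1-1/\ell+4a}$.

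The range $|t|>n^a$ is negligible. Indeed, each random probability measure in (13) has mean $\nu_j$, so its value at $H_{\theta,t}$ has variance at most $P[|X_j|\ge|t|]$. The integrated mean squares of the last term of (13) and of the error at step 1 satisfy the same bound as the first term. For step 1, use (9) and the regularity of half-spaces proved in Section 4.1.

For $\theta\in\mathbb R^\ell$, define $\mathcal N_j(\theta)^2=\int E[(\hat\nu_j-\nu_j)(H_{\theta,t})^2]\,dt$, which is homogeneous of degree one in $\theta$. The middle term of (13) is an average of translates, in $t$, of $(\hat\nu_{j-1}-\nu_{j-1})(H_{A^{\mathsf T}\theta,t})$. With $r_n^2=Cn^{-1-1/\ell+4a}$, Minkowski's inequality gives

$$\mathcal N_j(\theta)\le\mathcal N_{j-1}(A^{\mathsf T}\theta)+|\theta|^{1/2}r_n.$$

Hence $\mathcal N_j(\theta)\le r_n\sum_{k<j}\|A^k\|^{1/2}$ for $|\theta|=1$. Since $a$ is arbitrary, (b) follows. □

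For (11) with $\ell=1$ and $A\ne0$, which includes the Gaussian random walk, $\chi(\eta)\le Ce^{-c/\eta^2}$ holds with $T=\infty$. Taking $\eta$ to be a small multiple of $m^{-1/2}$ in (a) gives $\Delta_j\le Cj(\log n)^{d+1}/n$ with probability one. The counting argument in (a) is the histogram bound of L'Ecuyer et al. (2008) with the axes exchanged: they have few states, and here there are few inputs.

## 4 Illustrations

We verify the hypotheses for three families of models.

### 4.1 Euler Schemes and Nonlinear Autoregressions

Let $\varphi_j(x,\mathbf u)=b(x)+\sigma(x)\Phi^{-1}(\mathbf u)$ and $\mathcal B=\mathbb R^\ell$. Suppose that $\sigma$, $\sigma^{-1}$, and all derivatives of positive order of $b$ and $\sigma$ are bounded. Then $F_j(y\mid x)=\Phi(\mathbf z)$ with $\mathbf z=\sigma(x)^{-1}(y-b(x))$. The derivatives in Assumption 1 are bounded by polynomials in $|\mathbf z|$.

The indicators of all convex sets $H$ are $K$-regular, with one constant $K$. To see this, consider first a shift of the input. A line parallel to an axis meets $\{\mathbf u:\varphi_j(x,\mathbf u)\in H\}$ in an interval. So a shift by $\mathbf s$ changes the indicator with probability at most $2\sum_i|s_i|$.

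Replacing $x$ by $x'$ changes the indicator only if $\mathbf z$ is within $C|x-x'|(1+|\mathbf z|)$ of the boundary of the convex set $\sigma(x)^{-1}(H-b(x))$. The $r$-neighborhood of such a boundary meets a unit cube in volume at most $Cr$. Summing over unit cubes, with normal weights, gives a probability of at most $C|x-x'|$.

Mixtures of these indicators against a finite signed measure are also regular. For $\ell=1$, this covers all costs of bounded variation.

It remains to check the moments of $X_j$ and the conditions on mixing or stopping.

- If $T<\infty$, Theorem 5(c) applies for any box $D$. An example is the probability of survival between discretely monitored barriers.
- If $D$ is bounded, then $\tau$ has a geometric tail and Theorem 5(c) applies with $T=\infty$.
- If $D=\mathbb R^\ell$ and $|b(x)|\le r|x|+C$ with $r<1$, the moments are bounded. The drift criterion of Meyn and Tweedie (1993, Theorem 15.0.1) bounds the total variation distance to stationarity after $k$ steps by $C(1+|x|)e^{-ck}$. So $\beta_k$ decreases geometrically, and Theorem 5(b) and Corollary 6 apply.

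### 4.2 Smooth Chains on the Cube

Let $\mathcal B=(0,1)^\ell$, and let $p(y\mid x)$ be any transition density that is smooth and positive on $[0,1]^{2\ell}$. Generate the coordinates successively by inversion. Then all quantities in Assumption 1 are bounded and $\varphi_j$ is Lipschitz.

The input $\mathbf U\oplus\mathbf s$ wraps around with probability at most $\sum_i|s_i|$. Otherwise, the two outputs are within $C(|x-x'|+|\mathbf s|)$ of each other. Since $p$ is bounded, indicators of convex sets are again regular.

Since $p$ is bounded below, $\beta_k$ decreases geometrically when $D=\mathcal B$, and $\tau$ has a geometric tail when $D\ne\mathcal B$. Theorem 5(b) and Corollary 6 apply in the first case, and Theorem 5(c) in the second.

### 4.3 The Distribution of an Asian Average

Observe a geometric Brownian motion at $s$ equally spaced dates, with normal log-returns of mean $b$ and variance $\sigma^2$. Reading the returns in reverse order, the average price is $S(0)e^{X_s}/s$, where

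$$X_1=b+\sigma Z_1,\qquad X_j=\ln(1+e^{X_{j-1}})+b+\sigma Z_j.$$

This chain is scalar and monotone. The density $p$ of $X_{j-1}$ is a mixture of normal densities with variance $\sigma^2$ and means at least $b$. Hence the density $q$ of $\ln(1+e^{X_{j-1}})$ vanishes to all orders at 0 and satisfies

$$\int|q^{(r)}|\le C_r\sum_{k\le r}\int|p^{(k)}(x)|(1+e^{-x})^r\,dx\le C_r',$$

uniformly in $j$. The joint density of $(X_j,Z_j)$ is $\Phi'(z)\,q(y-b-\sigma z)$. Integrating by parts in $z$ gives $\chi(\eta)=O(\eta^r)$ for every $r$.

Take $\eta=n^{-\epsilon/2}$ in Theorem 9(a). The entire distribution function of the average is then obtained with error $O(s\,n^{-1+\epsilon})$, with probability one. The constant depends only on $b$, $\sigma$, and $\epsilon$. The worst-case bound of L'Ecuyer et al. (2008) for this chain is $2sn^{-1/2}$.

## 5 Conclusion

For the smooth chains studied here, one sort per step suffices to approximate the state distribution with the best half-space exponent available to $n$ points. Low-discrepancy point sets fall short of this exponent even for linear Gaussian chains. They spread the points over the $\ell+d$ dimensions of the state and the input, whereas the distribution to be approximated has only $\ell$.

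The results are asymptotic. The constants depend on $\ell$ and $\epsilon$, and we have not tested at what sample size the new point sets overtake scrambled nets. Optimality refers to the half-space discrepancy, so faster rates remain possible for a particular cost, especially a smooth one. Queues with atoms and Metropolis–Hastings chains do not satisfy Assumption 1. Extending the construction to such chains, and to particle filters, is left for further work.

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136.

Beck, J. and Chen, W. W. L. (1987). *Irregularities of Distribution*. Cambridge University Press.

Bilyk, D., Ma, X., Pipher, J., and Spencer, C. (2011). Directional discrepancy in two dimensions. *Bulletin of the London Mathematical Society*, 43:1151–1166.

Crisan, D. and Lyons, T. (2002). Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods and Applications*, 8:343–355.

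Du, J., Dick, J., Pan, Z., and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431.

El Haddad, R., Lécot, C., and L'Ecuyer, P. (2023). Simple stratified sampling for simulating multi-dimensional Markov chains. Les Cahiers du GERAD G-2023-68.

Engel, E. (1992). *A Road to Randomness in Physical Systems*. Springer-Verlag.

Gerber, M. and Chopin, N. (2015). Sequential quasi-Monte Carlo. *Journal of the Royal Statistical Society B*, 77:509–579.

Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, 47:2236–2260.

He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *Journal of the Royal Statistical Society B*, 78:917–931.

Ho, V. N. P. and Owen, A. B. (2026). Walk on spheres and Array-RQMC. arXiv:2605.12844.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 22:558–566.

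L'Ecuyer, P., Lécot, C., and L'Archevêque-Gaudet, A. (2009). On array-RQMC for Markov chains: mapping alternatives and convergence rates. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*. Springer-Verlag.

L'Ecuyer, P., Lécot, C., and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56:958–975.

L'Ecuyer, P., Munger, D., Lécot, C., and Tuffin, B. (2018). Sorting methods and convergence rates for Array-RQMC: some empirical comparisons. *Mathematics and Computers in Simulation*, 143:191–201.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer-Verlag.

Montgomery, H. L. (1994). *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Murray, I. and Elliott, L. T. (2012). Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

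Neal, R. M. (2012). How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, pages 299–317. Springer-Verlag.
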